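# Inertial methods for split variational inclusions in general Banach spaces, and the necessity of weak compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the split variational inclusion problem between two arbitrary real Banach spaces. The operators are maximal monotone and admit approximate resolvents, as do all convex subdifferentials and all maximal monotone operators on reflexive spaces. We give two inertial algorithms that converge strongly whenever some solution lies in a countable union of weakly compact sets, fixed in advance. They need neither the norm of the linear operator nor any smoothness or convexity of the two given norms.

We also prove a converse. If a bounded closed convex set is not weakly compact, then no deterministic or randomized resolvent method converges, even weakly, on all problems with a solution in that set. Hence resolvent methods can solve all consistent problems posed on a Banach space if and only if that space is reflexive.

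**Mathematics Subject Classification:** 47H05; 47J25; 46B10; 65K10.

**Keywords:** Split variational inclusion problem; inertial technique; nonreflexive Banach spaces; weak compactness.

## 1 Introduction

In a *split inverse problem* [7], one seeks a solution of one problem whose image under a linear map solves another. The first example was the split feasibility problem of Censor and Elfving [6]. Its extension to monotone operators [5, 15] is the *split variational inclusion problem* (SVIP):

$$\text{Find } x^*\in X \text{ such that } 0\in B_1(x^*) \text{ and } 0\in B_2(Ax^*). \tag{1.1}$$

Here $A:X\to E$ is a bounded linear operator between Banach spaces, and $B_1:X\to2^{X^*}$ and $B_2:E\to 2^{E^*}$ are maximal monotone. We write $\Omega$ for the solution set.

In Hilbert spaces, Byrne et al. [5] solved (1.1) by the iteration

$$x_{n+1}=J_r^{B_1}\big(x_n-\tau A^*(I-J_r^{B_2})Ax_n\big),$$

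where $J_r^B=(I+rB)^{-1}$. Takahashi [22] treated Banach spaces by means of the metric resolvent $Q_\mu^B=(I+\mu J^{-1}B)^{-1}$. Using the inertial step of Alvarez and Attouch [1], Tang, Gibali and Cho [24] proposed the method

$$\begin{cases} w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=J_r^{B_1}(w_n-\tau Fw_n),\\ x_{n+1}=(1-\gamma_n)w_n-\beta_n\alpha_n\big(w_n-y_n-\tau(Fw_n-Fy_n)\big),\end{cases} \tag{1.2}$$

where $F=A^*J_E(I-Q_\mu^{B_2})A$. Their Theorem 3.6 asserts strong convergence to the solution of least norm. It requires that $X$ be a Hilbert space, that the duality mapping $J_E$ be Lipschitz with some constant $c$, that $\tau<1/(2c\|A\|^2)$, and that the inertial terms be summable.

Later self-adaptive methods avoid $\|A\|$ and allow $p$-uniformly convex spaces under smoothness assumptions; see Promkam et al. [18] and Ngwepe et al. [17]. Weaker geometry has been reached for related problems. Kimura and Takahashi [13] proved convergence of the shrinking projection method [23] in reflexive, strictly convex spaces with the Kadec–Klee property and a Fréchet differentiable norm. Combettes and Nguyen [8] solved composite inclusions in reflexive spaces equipped with suitable Legendre functions. For linear equations, Schöpfer et al. [19] allowed an arbitrary target space and a smooth, uniformly convex domain.

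Our aim is to determine which of these geometric assumptions the problem really needs. For operators admitting approximate resolvents, we prove the following, with $E$ an arbitrary Banach space.

1. An explicit inertial method converges strongly to the solution of least norm if $X$ is reflexive and locally uniformly convex. It converges strongly to a solution in any $X$, provided $\Omega$ meets the range of a given operator defined on such a space (Theorem 3.3).
2. A second method converges strongly in every reflexive $X$, using only the given norm. It does so in any $X$, provided a given convex function with weakly compact sublevel sets is finite at some solution (Theorem 3.4).
3. Suppose a solution is known to lie in a given closed convex set or operator range $S\subset X$. Then a resolvent method that converges on all such problems exists if and only if $S$ is covered by countably many weakly compact sets (Theorem 3.7). For $S=X$, this means that $X$ is reflexive.

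The closest negative results we know concern regularizability of the inverse of a fixed injective linear operator [26]. For separable spaces, the dividing line in that theory is quasi-reflexivity. Our obstruction occurs in every nonreflexive space, even with exact resolvent evaluations.

Section 2 collects the tools. Section 3 presents the algorithms, their convergence and the converse. Section 4 treats split minimization, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

All spaces are real. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $J$ for the normalized duality mapping, which may be multi-valued. We use the theorems of Eberlein–Šmulian and Mazur, and Krein's theorem that the closed convex hull of a weakly compact set is weakly compact; see [14].

Let $B:E\to2^{E^*}$ be maximal monotone, and let $y\in E$, $\mu>0$ and $\epsilon\ge0$. We call $(q,b)$ an *$\epsilon$-resolvent pair of $\mu B$ at $y$* if

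$$b\in\mu B(q),\qquad \tfrac12\|y-q\|^2+\tfrac12\|b\|^2\le\langle y-q,b\rangle+\epsilon. \tag{2.1}$$

For $\epsilon=0$ the inequality says that $b\in J(y-q)$, so $q$ is a value of the metric resolvent. We call $B$ *resolvable* if such a pair exists for all $y$ and all $\mu,\epsilon>0$. This is a form of the density condition in [21]. The next two known results show that it holds in the usual cases.

**Theorem 2.1.** (Rockafellar; see Simons [20, Theorem 10.6]) *If $E$ is reflexive and $B$ is maximal monotone, then $0$-resolvent pairs exist for all $y\in E$ and $\mu>0$.*

**Lemma 2.2.** (see [20, 21]) *The subdifferential of a proper, lower semicontinuous, convex function $g$ on any Banach space is maximal monotone and resolvable.*

*Proof.* Maximality is Rockafellar's theorem. The function $\Phi=\mu g+\frac12\|\cdot-y\|^2$ is coercive and bounded below. For $\delta>0$, Ekeland's principle gives a point $q$ with $\Phi(q)\le\inf\Phi+1$ that minimizes $\Phi+\delta\|\cdot-q\|$. By the sum rule, some $b\in\mu\partial g(q)$ lies within distance $\delta$ of an element of $J(y-q)$. Thus (2.1) holds with $\epsilon=2\delta\|y-q\|+\delta^2/2$. Finally, $q$ stays bounded as $\delta\to0$. □

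A space $Y$ is *locally uniformly convex* if $\|u_n\|\to\|u\|$ and $\|u_n+u\|\to2\|u\|$ together imply $u_n\to u$. Every uniformly convex space has this property.

**Theorem 2.3.** (1) (Davis, Figiel, Johnson and Pełczyński [9]) *If $W\subset X$ is convex, symmetric and weakly compact, then $W\subset T(Y)$ for some reflexive space $Y$ and some bounded linear operator $T:Y\to X$.*

(2) (Troyanski [25]) *Every reflexive space has an equivalent locally uniformly convex norm.*

**Lemma 2.4.** *Let $Y$ be reflexive and locally uniformly convex. For each $\xi\in Y^*$ there is a unique $J_*\xi\in Y$ with $\langle J_*\xi,\xi\rangle=\|\xi\|^2=\|J_*\xi\|^2$. If $\|\xi_n\|\to\|u\|$ and $\langle u,\xi_n\rangle\to\|u\|^2$, then $J_*\xi_n\to u$. In particular, $J_*$ is norm continuous.*

*Proof.* Existence follows from reflexivity and the Hahn–Banach theorem. Let $u_n$ be any such vector for $\xi_n$. Then $\|u_n\|\to\|u\|$ and

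$$\|u_n+u\|\,\|\xi_n\|\ge\|\xi_n\|^2+\langle u,\xi_n\rangle\to2\|u\|^2 .$$

Hence $u_n\to u$, trivially if $u=0$ and by local uniform convexity otherwise. Constant sequences $\{\xi_n\}$ give uniqueness, and convergent ones give continuity. □

The next lemma is a version of a construction of James [11].

**Lemma 2.5.** *Let $S\subset X$ be bounded and not relatively weakly compact, and let $X_0\subset X$ be a finite-dimensional subspace. There are points $v_k\in S$ and a bounded sequence $\{f_n\}\subset X^*$ such that*

$$f_n|_{X_0}=0,\qquad f_n(v_k)=0\ \ (k<n),\qquad f_n(v_k)\ge1\ \ (k\ge n).$$

*Proof.* The weak\* closure of $S$ in $X^{**}$ is weak\* compact, so it contains some $x^{**}\notin X$. Put $\delta=\operatorname{dist}(x^{**},X)>0$. Given $v_1,\dots,v_{n-1}$, let $G=X_0+\operatorname{span}\{v_1,\dots,v_{n-1}\}$. Since $G$ is finite-dimensional, the restriction of $x^{**}$ to $G^\perp$ has norm $\operatorname{dist}(x^{**},G)\ge\delta$. Choose $f_n\in G^\perp$ with $x^{**}(f_n)=2$ and $\|f_n\|\le3/\delta$. Then, by weak\* approximation of $x^{**}$, choose $v_n\in S$ with $f_j(v_n)\ge1$ for all $j\le n$. □

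## 3 Main results

From now on, $X$ and $E$ are arbitrary Banach spaces, $A:X\to E$ is bounded and linear, $B_1$ and $B_2$ are maximal monotone and resolvable, and $\Omega\ne\emptyset$. The set $\Omega$ is closed and convex. Fix $r,\mu>0$.

Given $w\in X$ and $\epsilon>0$, take an $\epsilon$-resolvent pair $(p,a)$ of $rB_1$ at $w$ and an $\epsilon$-resolvent pair $(q,b)$ of $\mu B_2$ at $Aw$. We call the affine function

$$h(x)=\langle x-p,a\rangle+\langle Ax-q,b\rangle \tag{3.1}$$

an *$\epsilon$-cut at $w$*, and $d=a+A^*b$ its *slope*. Separators of this kind are familiar from projective splitting [10].

The first method keeps one aggregated cut, as Haugazeau-type methods do [2], and updates it by dual ascent with an Armijo search. In the basic case, $Y=X$ and $T=I$.

**Algorithm 1**

**Initialization:** Choose a reflexive, locally uniformly convex space $Y$, a bounded linear operator $T:Y\to X$, and positive numbers $\epsilon_n\to0$. Set $\xi_1=0\in Y^*$, $c_1=0$ and $x_0=x_1=0$.

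**Iterative Step:** Choose $\theta_n\in\mathbb R$ with $|\theta_n|\,\|x_n-x_{n-1}\|\le\epsilon_n$. Compute an $\epsilon_n$-cut $h_n$, with slope $d_n$, at $w_n=x_n+\theta_n(x_n-x_{n-1})$. Put

$$\begin{cases}\alpha_n=\max\{h_n(x_n),0\},\qquad \beta_n=\min\{1,\max\{\|\xi_n\|^2-c_n,0\}\},\\ \xi_n(\tau)=(1-\tau\beta_n)\xi_n-\tau\alpha_nT^*d_n,\\ c_n(\tau)=(1-\tau\beta_n)c_n+\tau\alpha_nh_n(0).\end{cases}$$

Let $\tau_n$ be the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ such that

$$c_n(\tau)-\tfrac12\|\xi_n(\tau)\|^2\ge c_n-\tfrac12\|\xi_n\|^2+\tfrac\tau2(\alpha_n^2+\beta_n^2). \tag{3.2}$$

Set $\xi_{n+1}=\xi_n(\tau_n)$, $c_{n+1}=c_n(\tau_n)$ and $x_{n+1}=TJ_*\xi_{n+1}$.

The second method needs no auxiliary space. It is a shrinking method [23] in which the earlier iterates supply the convexity that the norm may lack. The added terms are suggested by the Borwein–Preiss principle [4] and by Kadec's renorming technique [12]. Objectives with weakly compact sublevel sets were used for related purposes by Borwein and Lewis [3], together with strict convexity and a Kadec property, neither of which we assume.

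**Algorithm 2**

**Initialization:** Choose a convex function $\psi:X\to[0,\infty]$ with weakly compact sublevel sets. Choose $\eta>0$, positive numbers $\epsilon_n\to0$, a bounded real sequence $\{\theta_n\}$, and $x_0,x_1\in X$. Set $C_0=X$ and $\psi_0=\psi$.

**Iterative Step:** Compute an $\epsilon_n$-cut $h_n$, with slope $d_n$, at $w_n=x_n+\theta_n(x_n-x_{n-1})$. Put

$$\begin{cases}C_n=\{x\in C_{n-1}:h_n(x)\le0\},\qquad K_n=\operatorname{conv}\{x_1,\dots,x_n\},\\ \eta_n=2^{-n-1}\eta/(1+\|x_n\|^2),\\ \psi_n(x)=\psi_{n-1}(x)+\eta_n\big(\|x-x_n\|^2+\operatorname{dist}(x,K_n)^2\big).\end{cases}$$

Choose $x_{n+1}\in C_n$ with $\psi_n(x_{n+1})\le\inf_{C_n}\psi_n+\epsilon_n$.

### 3.1 Convergence analysis

We begin with two lemmas.

**Lemma 3.1.** *Let $h_n$ be an $\epsilon_n$-cut at $w_n$ with slope $d_n$, where $\epsilon_n\to0$.*

(1) *$h_n\le0$ on $\Omega$.*

(2) *If $\{w_n\}$ is bounded, then so is $\{d_n\}$.*

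(3) *If $w_n\rightharpoonup x$ and $\limsup h_n(w_n)\le0$, then $x\in\Omega$.*

*Proof.* By monotonicity, both terms in (3.1) are nonpositive on $\Omega$. This is (1).

Adding the two inequalities (2.1) gives

$$\varrho_n:=\tfrac12\big(\|w_n-p_n\|^2+\|a_n\|^2+\|Aw_n-q_n\|^2+\|b_n\|^2\big)\le h_n(w_n)+2\epsilon_n .$$

For $z\in\Omega$, part (1) gives $h_n(w_n)\le\langle w_n-z,d_n\rangle$. Therefore

$$\|d_n\|^2\le2(1+\|A\|^2)\varrho_n\le2(1+\|A\|^2)\big(\|w_n-z\|\,\|d_n\|+2\epsilon_n\big),$$

which proves (2).

In (3) we have $\varrho_n\to0$. Thus $p_n\rightharpoonup x$, $q_n\rightharpoonup Ax$, $a_n\to0$ and $b_n\to0$. For every $v^*\in B_1(v)$, passing to the limit in $\langle v-p_n,v^*-a_n/r\rangle\ge0$ gives $\langle v-x,v^*\rangle\ge0$. By maximality, $0\in B_1(x)$. In the same way, $0\in B_2(Ax)$. □

**Lemma 3.2.** *In Algorithm 1, put $e_n=-\beta_n\xi_n-\alpha_nT^*d_n$. The test (3.2) holds whenever*

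$$\|J_*(\xi_n+\tau e_n)-J_*\xi_n\|\,\|e_n\|\le\tfrac12(\alpha_n^2+\beta_n^2). \tag{3.3}$$

*Hence $\tau_n$ is well defined. Moreover, $c_n\le\langle u,\xi_n\rangle$ for all $n$ and all $u\in T^{-1}(\Omega)$.*

*Proof.* We have $\xi_n(\tau)=\xi_n+\tau e_n$, and $J_*\xi$ is a subgradient of $\frac12\|\cdot\|^2$ at $\xi$. Using also $x_n=TJ_*\xi_n$, we obtain

$$\begin{aligned}&c_n(\tau)-\tfrac12\|\xi_n(\tau)\|^2-c_n+\tfrac12\|\xi_n\|^2\\ &\quad\ge\tau\big[\alpha_nh_n(0)-\beta_nc_n-\langle J_*\xi_n(\tau),e_n\rangle\big]\\ &\quad=\tau\big[\alpha_nh_n(x_n)+\beta_n(\|\xi_n\|^2-c_n)-\langle J_*\xi_n(\tau)-J_*\xi_n,e_n\rangle\big]\\ &\quad\ge\tau\big[\alpha_n^2+\beta_n^2-\|J_*\xi_n(\tau)-J_*\xi_n\|\,\|e_n\|\big].\end{aligned}$$

So (3.3) implies (3.2). If $\alpha_n=\beta_n=0$, then $e_n=0$ and $\tau=1$ is accepted. Otherwise (3.3) holds for small $\tau$, by continuity of $J_*$.

The last assertion follows by induction from Lemma 3.1(1) and the identity

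$$c_{n+1}-\langle u,\xi_{n+1}\rangle=(1-\tau_n\beta_n)(c_n-\langle u,\xi_n\rangle)+\tau_n\alpha_nh_n(Tu).\qquad\square$$

**Theorem 3.3.** *Assume that $\Omega\cap T(Y)\ne\emptyset$, and let $\bar u$ be the element of least norm in $T^{-1}(\Omega)$. Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $T\bar u\in\Omega$. In particular, if $X$ is reflexive and locally uniformly convex, the choice $Y=X$, $T=I$ gives $x_n\to P_\Omega(0)$.*

*Proof.* The point $\bar u$ exists and is unique because $Y$ is reflexive and strictly convex. Put $u_n=J_*\xi_n$ and $\Delta_n=c_n-\frac12\|\xi_n\|^2$. By (3.2), $\{\Delta_n\}$ is nondecreasing, and $\Delta_1=0$. Lemma 3.2 gives

$$0\le\Delta_n\le\langle\bar u,\xi_n\rangle-\tfrac12\|\xi_n\|^2\le\tfrac12\|\bar u\|^2-\tfrac12(\|\xi_n\|-\|\bar u\|)^2. \tag{3.4}$$

Thus $\{\xi_n\}$, $\{x_n\}$ and $\{w_n\}$ are bounded. By Lemma 3.1, $\{d_n\}$ is bounded and $\alpha_n\le\|d_n\|\,\|x_n-T\bar u\|$. Hence $\{e_n\}$ is bounded. From (3.2) and (3.4) we also get $\sum_n\tau_n(\alpha_n^2+\beta_n^2)<\infty$.

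First, we show that $\liminf(\alpha_n^2+\beta_n^2)=0$. Otherwise $\alpha_n^2+\beta_n^2\ge\delta>0$ for all large $n$. Then $\sum_n\tau_n<\infty$, so $\{\xi_n\}$ converges in norm to some $\xi$. For large $n$ we have $\tau_n<1$, so the trial value $2\tau_n$ was rejected. By Lemma 3.2,

$$\|J_*(\xi_n+2\tau_ne_n)-J_*\xi_n\|\,\|e_n\|>\delta/2 .$$

Both arguments of $J_*$ tend to $\xi$, which contradicts continuity.

Next, take a subsequence along which $\alpha_n\to0$, $\beta_n\to0$ and $u_n\rightharpoonup u$. Along it, $w_n\rightharpoonup Tu$ and $h_n(w_n)\le\alpha_n+\epsilon_n\|d_n\|\to0$. So $Tu\in\Omega$ by Lemma 3.1(3). When $\beta_n<1$ we have $\|\xi_n\|^2-c_n\le\beta_n$, that is, $\Delta_n\ge\frac12\|u_n\|^2-\beta_n$. Since $\{\Delta_n\}$ is monotone,

$$\lim_{n\to\infty}\Delta_n\ge\tfrac12\|u\|^2\ge\tfrac12\|\bar u\|^2 .$$

Now (3.4) shows that $\|\xi_n\|\to\|\bar u\|$ and $\langle\bar u,\xi_n\rangle\to\|\bar u\|^2$ along the whole sequence. Lemma 2.4 gives $u_n\to\bar u$, and hence $x_n\to T\bar u$. □

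When $X=Y$ is a Hilbert space and $T=I$, the update is simply

$$x_{n+1}=(1-\tau_n\beta_n)x_n-\tau_n\alpha_nd_n .$$

This differs from (1.2), but reaches the limit stated in [24, Theorem 3.6]. It needs no geometric condition on $E$, no knowledge of $\|A\|$ and no summability. The search (3.2) makes no further calls to $A$, $A^*$ or the resolvents.

**Theorem 3.4.** *Assume that $\psi$ is finite at some point of $\Omega$. Then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to a point $\bar x\in\Omega$, and*

$$\psi(\bar x)\le\psi(z)+\eta(1+\|z\|^2)\qquad\text{for all } z\in\Omega. \tag{3.5}$$

*In particular, with $\psi=\|\cdot\|^2$, the method converges strongly to a solution in every reflexive space $X$.*

*Proof.* By Lemma 3.1(1), $\Omega\subset C_n$. So each infimum is finite and the algorithm is well defined. Put $C=\bigcap_nC_n$ and $\Psi=\sup_n\psi_n$. Since

$$\operatorname{dist}(x,K_j)^2\le\|x-x_j\|^2\le(1+\|x\|^2)(1+\|x_j\|^2),$$

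we have

$$\psi(x)\le\Psi(x)\le\psi(x)+\eta(1+\|x\|^2). \tag{3.6}$$

Thus $M=\inf_C\Psi$ is finite, and

$$x_{n+1}\in C_N,\qquad\psi_N(x_{n+1})\le M+\epsilon_n\qquad(n\ge N\ge1). \tag{3.7}$$

In particular, $\{x_n\}_{n\ge2}$ lies in a weakly compact sublevel set of $\psi$. Let $x_{n_k}\rightharpoonup y$. Each $\psi_N$ is weakly lower semicontinuous, so (3.7) gives $y\in C$ and $\psi_N(y)\le M$ for all $N$. Hence $\Psi(y)=M$.

First, we show that $x_{n_k}\to y$. For $N\ge j$, the function $\psi_N-\eta_j\operatorname{dist}(\cdot,K_j)^2$ is still a sum of weakly lower semicontinuous functions. By (3.7),

$$\eta_j\limsup_{k\to\infty}\operatorname{dist}(x_{n_k},K_j)^2\le M-\psi_N(y)+\eta_j\operatorname{dist}(y,K_j)^2 .$$

Letting $N\to\infty$ yields

$$\limsup_{k\to\infty}\operatorname{dist}(x_{n_k},K_j)\le\operatorname{dist}(y,K_j).$$

By Mazur's theorem, the right side tends to $0$ as $j\to\infty$. Each $K_j$ is norm compact, so $\{x_{n_k}\}$ is totally bounded. Being weakly convergent, it converges in norm.

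Next, let $y'$ be the weak limit of another subsequence. Then $y'\in C$ and $\Psi(y')=M$. Convexity of all the terms of $\Psi$ gives, for every $j$,

$$M\le\Psi\Big(\frac{y+y'}2\Big)\le M-\frac{\eta_j}4\big(\|y-x_j\|-\|y'-x_j\|\big)^2 .$$

So $\|y'-x_j\|=\|y-x_j\|$ for all $j$. Taking $j=n_k\to\infty$ gives $y'=y$. By the Eberlein–Šmulian theorem, every subsequence of $\{x_n\}$ now has a further subsequence converging in norm to $\bar x:=y$. Thus $x_n\to\bar x$.

Finally, $w_n\to\bar x$ because $\{\theta_n\}$ is bounded. Since $h_n(x_{n+1})\le0$, Lemma 3.1(2) gives

$$h_n(w_n)\le\|d_n\|\,\|w_n-x_{n+1}\|\to0 .$$

So $\bar x\in\Omega$ by Lemma 3.1(3). Inequality (3.5) follows from $\Psi(\bar x)=M$ and (3.6). □

### 3.2 Necessity of weak compactness

For the converse it suffices to consider the problems

$$E=\ell^2,\qquad B_1=0,\qquad B_2=\partial g,\qquad g:\ell^2\to[0,\infty)\ \text{convex and 1-Lipschitz}. \tag{3.8}$$

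Here the resolvent is $\operatorname{prox}_{\mu g}y=\arg\min\{\mu g+\frac12\|\cdot-y\|^2\}$.

A *resolvent method* may know everything about the problem except $g$. In round $n$ it chooses $y_n\in\ell^2$ and $\mu_n>0$, receives the exact answer $q_n=\operatorname{prox}_{\mu_ng}y_n$, and outputs $x_n\in X$. Each choice is an arbitrary function of the answers received so far and of a random seed. We require only that $y_n$, $\mu_n$ and $\langle x_n,x^*\rangle$, for $x^*\in X^*$, be random variables whenever those answers are. For deterministic methods this is no restriction. A method that uses several resolvents per iteration fits this model by repeating its outputs.

The next lemma is a resisting-oracle construction in the tradition of Nemirovsky and Yudin [16]. Given convex 1-Lipschitz functions $g_1,g_2,\dots$, the *simulated run* of a method is the run in which round $n$ is answered by $q_n=\operatorname{prox}_{\mu_ng_n}y_n$.

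**Lemma 3.5.** *Fix a resolvent method and a continuous affine function $\hat s$ on $\ell^2$. Fix a rule that assigns to $g_1,\dots,g_{n-1}$ a convex Lipschitz function $\chi_n$ on $\ell^2$. Then there are nonrandom convex 1-Lipschitz functions $0=g_0\le g_1\le\cdots$ and a number $\sigma\in[0,1]$ such that $g=\sup_ng_n$ is as in (3.8) and:*

(1) *$\{g=0\}=\{\hat s=\sigma\}\cap\bigcap_n\{\chi_n\le0\}$;*

(2) *with probability at least $11/12$, the simulated run coincides with the run on $g$.*

*Proof.* Let $\kappa_n=2^{-n}/36$ and $I_0=[0,1]$. Along with $g_n$ we construct nested closed intervals $I_n$ of positive length. Let $G_0$ be the sure event, and let $G_n$ be the event

$$g_n(q_i)=g_i(q_i)>0\quad\text{for all } i\le n .$$

Suppose that $g_1,\dots,g_{n-1}$ have been chosen. They determine $\chi_n$ and the random variables $q_1,\dots,q_{n-1},y_n,\mu_n$. For a convex Lipschitz function $\chi$, call $\delta>0$ *small for $\chi$* if $\delta\chi$ is 1-Lipschitz, $\delta\chi(0)\le1$, and

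$$\mathbb P\big(G_{n-1}\cap\{\delta\chi(q_i)>g_i(q_i)\text{ for some } i<n\}\big)\le\kappa_n .$$

The displayed events decrease to the empty set as $\delta\downarrow0$, so every sufficiently small $\delta$ qualifies.

Take $\delta$ small for $\chi_n$, and put

$$\tilde g=\max\{g_{n-1},\delta\chi_n\},\qquad\tilde q=\operatorname{prox}_{\mu_n\tilde g}y_n .$$

The interval $I_{n-1}$ contains arbitrarily many disjoint closed subintervals of positive length at most $2^{-n}$. Choose one of them, $I_n$, with $\mathbb P(\hat s(\tilde q)\in I_n)<\kappa_n$. Put $\rho=\operatorname{dist}(\hat s(\cdot),I_n)$ and, for $\delta'>0$,

$$g_n=\max\{\tilde g,\delta'\rho\},\qquad q_n=\operatorname{prox}_{\mu_ng_n}y_n .$$

Let $\tilde\Phi$ and $\Phi$ be the proximal objectives minimized by $\tilde q$ and $q_n$. Then $\tilde\Phi\le\Phi\le\tilde\Phi+\mu_n\delta'\rho$, and strong convexity gives

$$\tfrac12\|q_n-\tilde q\|^2\le\tilde\Phi(q_n)-\tilde\Phi(\tilde q)\le\Phi(\tilde q)-\tilde\Phi(\tilde q)\le\mu_n\delta'\rho(\tilde q).$$

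So $q_n\to\tilde q$ for every seed as $\delta'\to0$. Since $I_n$ is closed, Fatou's lemma lets us fix $\delta'$, small for $\rho$, with $\mathbb P(\hat s(q_n)\in I_n)\le\kappa_n$. If $\hat s(q_n)\notin I_n$, then $g_n(q_n)>0$. Adding the three exceptional probabilities, we get $\mathbb P(G_{n-1}\setminus G_n)\le3\kappa_n$. This completes the inductive step.

The function $g$ satisfies $g(0)\le1$, so it is finite, convex and 1-Lipschitz. Property (1) holds with $\{\sigma\}=\bigcap_nI_n$.

The event $\bigcap_nG_n$ has probability at least $1-3\sum_n\kappa_n=11/12$. On this event $g(q_n)=g_n(q_n)$ for all $n$. Since $g\ge g_n$ everywhere, it follows that $q_n=\operatorname{prox}_{\mu_ng}y_n$. Induction on $n$ gives (2). □

A bounded set $S\subset X$ is *$\sigma$-convex* if it contains all countable convex combinations of its points. Bounded closed convex subsets of Banach spaces are $\sigma$-convex, and so are their images under bounded linear operators.

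**Theorem 3.6.** *Let $S\subset X$ be bounded, $\sigma$-convex and not relatively weakly compact. There is a compact operator $A:X\to\ell^2$ with the following property. For every resolvent method there is a problem (3.8) with $\Omega\cap S\ne\emptyset$ such that, on an event of probability at least $1/4$, the outputs do not converge weakly to a point of $\Omega$. In particular, every deterministic method fails on some such problem.*

*Proof.* First, we construct $A$. The set $S$ is not contained in a line, so it contains affinely independent points $z_0,z_1,z_2$. Choose continuous affine functions $s,t$ on $X$ such that $(s,t)$ maps these points to $(-1,-1)$, $(5,-1)$ and $(-1,5)$. The triangle with these vertices contains $[0,1]^2$ in its interior, and $s,t$ are bounded on $S$. Hence there is $\gamma\in(0,1)$ such that, for all $v\in S$ and $\zeta\in[0,1]^2$,

$$(s,t)\big((1-\gamma)y+\gamma v\big)=\zeta\quad\text{for some } y\in\operatorname{conv}\{z_0,z_1,z_2\}. \tag{3.9}$$

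Apply Lemma 2.5 with $X_0=\operatorname{span}\{z_0,z_1,z_2\}$, and let $f$ be a weak\* cluster point of $\{f_n\}$. Then $f$ vanishes on $X_0$ and at every $v_k$, and

$$f(x)\ge\liminf_{n\to\infty}f_n(x)\qquad(x\in X). \tag{3.10}$$

List the linear parts of $s$ and $t$, followed by $f,f_1,f_2,\dots$, as a bounded sequence $\{\varphi_j\}\subset X^*$. Define $Ax=(2^{-j}\varphi_j(x))_{j\ge1}$. This operator is compact. Any constant plus a finite linear combination of the $\varphi_j$ is a continuous affine function of $Ax$. In particular, $s=\hat s\circ A$ for a continuous affine function $\hat s$.

Next, fix a method. Put $\lambda_m=t$ for odd $m$ and $\lambda_m=1-t$ for even $m$. We assign a nonrandom *phase* $m(n)$ to each round of the simulated run. Let $m(1)=1$ and

$$m(n+1)=\begin{cases}m(n)+1&\text{if }\ \mathbb P\big(\lambda_{m(n)}(x_n)<\tfrac13\big)\ge\tfrac23,\\ m(n)&\text{otherwise.}\end{cases}$$

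Thus $m(n)$ is determined by $g_1,\dots,g_{n-1}$. Let $\chi_n$ be a maximum of two continuous affine functions on $\ell^2$ such that

$$\chi_n\circ A=\max\{f,\ \gamma2^{-m(n)}\lambda_{m(n)}-f_n\}.$$

Lemma 3.5 provides $g$ and $\sigma$ such that $g(Ax)=0$ if and only if

$$s(x)=\sigma,\qquad f(x)\le0,\qquad f_n(x)\ge\gamma2^{-m(n)}\lambda_{m(n)}(x)\quad\text{for all } n. \tag{3.11}$$

We show that (3.11) has a solution in $S$. If phase $m$ has a last round $n_m$, put $\hat v_m=v_{n_m}$. If phase $m$ never ends or never starts, put $\hat v_m=z_0$. Then

$$v=\sum_{m\ge1}2^{-m}\hat v_m\in S .$$

Put $\bar t=1$ if an even phase never ends, and $\bar t=0$ otherwise. By (3.9), there is a point $z=(1-\gamma)y+\gamma v\in S$, with $y\in X_0$, such that $s(z)=\sigma$ and $t(z)=\bar t$. We have $f(z)=0$ and

$$f_n(z)=\gamma\sum_{m\ge1}2^{-m}f_n(\hat v_m),$$

where every term is nonnegative. If round $n$ belongs to a phase $m$ that ends, then $n\le n_m$, and so $f_n(z)\ge\gamma2^{-m}\ge\gamma2^{-m}\lambda_m(z)$. If it belongs to a phase $m$ that never ends, then $\lambda_m(z)=0\le f_n(z)$. Thus $z$ satisfies (3.11). Consequently $\min g=0$, the set $\Omega$ is described by (3.11), and $z\in\Omega\cap S$.

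It remains to examine the simulated outputs. We use the fact that if each event in a sequence has probability at least $1/3$, then infinitely many of them occur with probability at least $1/3$.

**Case I.** Some phase $m$ never ends. By (3.10) and (3.11), every $x\in\Omega$ satisfies

$$0\ge f(x)\ge\gamma2^{-m}\lambda_m(x).$$

So $\lambda_m\le0$ on $\Omega$. However, $\mathbb P(\lambda_m(x_n)\ge\frac13)>\frac13$ for all large $n$. With probability at least $1/3$, we therefore have $\lambda_m(x_n)\ge\frac13$ infinitely often. This excludes weak convergence to a point of $\Omega$.

**Case II.** Every phase ends. For each $m$, the inequalities $\lambda_m(x_{n_m})<\frac13$ and $\lambda_{m+1}(x_{n_{m+1}})<\frac13$ hold together with probability at least $1/3$. They imply

$$|t(x_{n_m})-t(x_{n_{m+1}})|>\tfrac13 .$$

With probability at least $1/3$ this happens for infinitely many $m$, and then $\{x_n\}$ does not converge weakly.

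In both cases, Lemma 3.5(2) shows that the run on $g$ fails with probability at least $\frac13-\frac1{12}=\frac14$. □

We can now state the characterization.

**Theorem 3.7.** *Let $X$ be a Banach space and let $S=\bigcup_{k\ge1}S_k\subset X$ be nonempty, with each $S_k$ bounded and $\sigma$-convex. The following are equivalent:*

(1) *Each $S_k$ is relatively weakly compact.*

(2) *$S$ is covered by countably many weakly compact sets.*

(3) *For some $Y$ and $T$ depending only on $S$, Algorithm 1 converges strongly to a solution of every problem (1.1) with resolvable operators and $\Omega\cap S\ne\emptyset$, whatever the space $E$.*

(4) *For some $\psi$ depending only on $S$, Algorithm 2 has the same property.*

(5) *For each compact $A:X\to\ell^2$, some resolvent method converges weakly to a solution, almost surely, on every problem (3.8) with $\Omega\cap S\ne\emptyset$.*

*Proof.* Clearly (1) implies (2).

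Assume that $S\subset\bigcup_kW_k$, with each $W_k$ weakly compact. Choose $\delta_k>0$ such that $\delta_kW_k$ lies in the ball of radius $1/k$ about $0$. The set

$$\{0\}\cup\bigcup_k\big(\delta_kW_k\cup(-\delta_kW_k)\big)$$

is weakly compact, because every weak neighbourhood of $0$ contains all but finitely many of its pieces. By Krein's theorem, its closed convex hull $W$ is weakly compact. The Minkowski functional $\psi$ of $W$ is convex, is finite on $S$, and has weakly compact sublevel sets. So Theorem 3.4 gives (4). By Theorem 2.3, there are a reflexive, locally uniformly convex space $Y$ and a bounded operator $T$ with $S\subset\operatorname{span}W\subset T(Y)$. So Theorem 3.3 gives (3).

On the problems (3.8), run either algorithm with exact resolvents, $\theta_n=0$ and a fixed rule for all remaining choices. This is a deterministic resolvent method. Hence each of (3) and (4) implies (5).

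Finally, (5) implies (1) by Theorem 3.6, applied to each $S_k$. □

**Corollary 3.8.** *Each of the properties (3)–(5) holds:*

(1) *for $S=X$ if and only if $X$ is reflexive;*

(2) *for a nonempty closed convex set $S$ if and only if its bounded subsets are relatively weakly compact;*

(3) *for the range $S$ of a bounded linear operator $V$ from a Banach space into $X$ if and only if $V$ is weakly compact.*

*Proof.* In the first two cases take $S_k=\{x\in S:\|x\|\le k\}$. In the third take $S_k=\{Vu:\|u\|\le k\}$. □

## 4 Application

Let $\phi_1$ and $\phi_2$ be proper, lower semicontinuous, convex functions on $X$ and $E$. The *split minimization problem* is to find

$$x^*\in\arg\min\phi_1\quad\text{such that}\quad Ax^*\in\arg\min\phi_2. \tag{4.1}$$

Indicator functions give the split feasibility problem. Problem (4.1) is (1.1) with $B_i=\partial\phi_i$, and these operators are resolvable by Lemma 2.2. Theorems 3.3 and 3.4 therefore give the following result.

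**Theorem 4.1.** *Let $X$ and $E$ be arbitrary Banach spaces. If (4.1) has a solution in $T(Y)$, then Algorithm 1 converges strongly to a solution. If (4.1) has a solution at which $\psi$ is finite, then Algorithm 2 converges strongly to a solution satisfying (3.5).*

The problems (3.8) have the form (4.1). Thus weak compactness is already necessary, in the sense of Theorem 3.7, for split minimization.

## 5 Examples

**Example 5.1.** Let $X=L^1[0,1]$ and $E=C[0,1]$, and let $A$ be an integral operator with a continuous kernel. Given $y_0\in E$ and $\delta\ge0$, we seek $x\ge0$ with $\|Ax-y_0\|_\infty\le\delta$. Neither space is reflexive, smooth or strictly convex. Nevertheless, the two normal cones have explicit $0$-resolvent pairs at $w$ and at $y=Aw$:

$$p=\max\{w,0\},\qquad a=-\|w-p\|_1\,\mathbf 1_{\{w<0\}},$$

$$q=\min\{\max\{y,y_0-\delta\},y_0+\delta\},\qquad b=(y-q)(s_0)\,\mathrm{ev}_{s_0}.$$

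Here $s_0$ maximizes $|y-q|$, and $\mathrm{ev}_{s_0}$ is evaluation at $s_0$.

If a square-integrable solution exists, Algorithm 1 applies with $Y=L^2[0,1]$ and $T$ the inclusion. If a solution exists in $L\log L$, Algorithm 2 converges in $L^1$ with

$$\psi(x)=\int_0^1|x|\log(1+|x|).$$

Indeed, the sublevel sets of $\psi$ are closed, convex and uniformly integrable, hence weakly compact by the Dunford–Pettis theorem.

**Example 5.2.** The unit ball $S$ of $\ell^1$, which is the constraint set of the LASSO, is not weakly compact in $\ell^1$. By Theorem 3.6, no resolvent method solves all problems on $X=\ell^1$ that have a solution in $S$. The same holds for the set of probability densities in $L^1[0,1]$. So a known bound on the norm of a solution cannot replace weak compactness.

## 6 Conclusion

For resolvable maximal monotone operators, strong convergence to a solution of the SVIP needs no geometric assumption on the target space. On the domain, the exact condition for solving all consistent problems by resolvent methods is reflexivity. When a solution is known to lie in a given closed convex set or operator range, the exact condition is that this set be covered by countably many weakly compact sets.

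The results are qualitative, and we claim no rate of convergence. Algorithm 1 stores a fixed number of vectors but needs the pair $(Y,T)$, which Theorem 2.3 does not always supply in a usable form. Algorithm 2 avoids this pair, at the cost of subproblems that grow with $n$.
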